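# What the Span of a Helper Class Costs in Batch Q* Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Jiang (2020) give two algorithms for batch reinforcement learning, each relying on a helper class. One needs the class to contain Bellman backups, and the other only needs its span to contain importance weights. We determine, up to logarithmic factors, what passing to the span costs in each case. Let $H$ be the horizon, $C$ the concentrability coefficient, and $\varepsilon$ the relative accuracy. When the backups lie in the span of $M$ functions, the minimax sample complexity is
$$\frac{CH^2}{\varepsilon^2}\,\min\Big\{\sqrt M,\ \frac{H^2}{\varepsilon^2}\Big\}.$$
For large $M$, no algorithm therefore beats the rate $n^{-1/4}$, even with two candidate Q-functions. For importance weights, the span preserves the rate $n^{-1/2}$ but costs one factor of horizon: the complexity is $CH^2/\varepsilon^2$ for signed combinations and $CH/\varepsilon^2$ for mixtures of nonnegative weights.

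## 1 Introduction

We consider learning a near-optimal policy from a fixed dataset, given a class $\mathcal Q$ that contains $Q^\star$. This assumption and good data coverage are not enough on their own [Foster et al., 2022], so algorithms use a second, *helper* class. Xie and Jiang [2020] analyze two such algorithms. MSBO uses a squared loss and a class $\mathcal F$ containing the Bellman backups of $\mathcal Q$. MABO uses an average loss and a class $\mathcal W$ that models importance weights. Because its loss is linear, MABO only needs the weights to lie in
$$\mathrm{sp}(\mathcal W):=\Big\{\textstyle\sum_{w\in\mathcal W}\alpha_w w:\ \sum_w|\alpha_w|\le1\Big\}.$$
They call this *augmented expressivity* and regard it as an advantage that $\mathcal F$ lacks (their Sections 6.1 and 7.3). Their comparison is between two upper bounds, and it leaves three questions open.

**(A) Spans of Bellman Backups** The asymmetry might come from the loss that MSBO happens to use. *Can another algorithm keep MSBO's rate when the backups lie only in $\mathrm{sp}(\mathcal F)$?*

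**(B) Optimality of the Squared Loss** One can always run MSBO with all of $\mathrm{sp}(\mathcal F)$ as its helper class. *Is this the best way to use the span?*

**(C) Spans of Importance Weights** MABO has the same bound whether the weights lie in $\mathcal W$ or in its span. *Is the span really free, and can that bound be improved?*

The answers to (A) and (B) are negative, and we give the optimal rate together with an algorithm that attains it. For (C), we show that MABO is nearly optimal for the span, and that a factor of $H$ can be saved when the combination involves no cancellation. Table 1 summarizes the results.

**Table 1.** Minimax sample complexity when $Q^\star\in\mathcal Q$ and the helper class has $M$ elements. Logarithmic factors, including $\ln|\mathcal Q|$, are omitted.

| Requirement on helper class | Samples | Upper bound | Lower bound |
|---|---|---|---|
| $w_\pi\in\mathrm{conv}(\mathcal W)$, $\mathcal W$ nonnegative | $CH/\varepsilon^2$ | **Thm. 7** | tabular case |
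| $w_\pi\in\mathrm{sp}(\mathcal W)$ | $CH^2/\varepsilon^2$ | MABO | **Thm. 6** |
| $\mathcal TQ\in\mathcal F$ | $CH^2/\varepsilon^2$ | MSBO | Xi and Xie [2026], **Cor. 3** |
| $\mathcal TQ\in\mathrm{sp}(\mathcal F)$ | $\frac{CH^2}{\varepsilon^2}\min\{\sqrt M,\frac{H^2}{\varepsilon^2}\}$ | **Thm. 4** | **Thm. 2** |

## 2 Preliminaries

### 2.1 Markov Decision Processes

Let $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ be a finite discounted MDP and let $H:=1/(1-\gamma)$. We scale rewards to $[0,1-\gamma]$, so that $V_{\max}=1$. A policy $\pi$ has expected return $J(\pi)$ and normalized discounted state-action occupancy $d_\pi$. It is $\varepsilon$-optimal if $J(\pi^\star)-J(\pi)\le\varepsilon$, where $\varepsilon\in(0,1]$.

Write $V_Q(s):=\max_aQ(s,a)$ and $(\mathcal TQ)(s,a):=R(s,a)+\gamma\mathbb E[V_Q(s')\mid s,a]$. Let $\pi_Q$ be the greedy policy of $Q$, with ties broken toward the lowest action.

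### 2.2 Batch Value-Function Approximation

**Setup** The dataset $\mathcal D$ consists of $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$. All classes are finite, and functions in $\mathcal Q$ and $\mathcal F$ take values in $[0,1]$. We always assume $Q^\star\in\mathcal Q$.

**Importance Weights** Let $\Pi_{\mathcal Q}:=\{\pi_Q:Q\in\mathcal Q\}$ and $w_\pi:=d_\pi/\mu$. The concentrability coefficients are
$$C_{\rm eff}:=\max_{\pi\in\Pi_{\mathcal Q}}\mathbb E_\mu[w_\pi^2]\ \le\ C_\infty:=\max_{\pi\in\Pi_{\mathcal Q}}\|w_\pi\|_\infty .$$
We call $\mathcal W$ *$C$-bounded* if $\|w\|_\infty\le C$ and $\mathbb E_\mu[w^2]\le C$ for all $w\in\mathcal W$.

**Additional Notation** The Bellman error is $\Delta_Q:=\mathcal TQ-Q$, and its one-sample version is $\xi_Q:=r+\gamma V_Q(s')-Q(s,a)$. We set $\tau:=\varepsilon/H$. The letter $c$ denotes positive absolute constants.

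**Known Guarantees** Our upper bounds use the following result.

**Lemma 1** (Xie and Jiang, 2020, Corollary 4). *For every $Q\in\mathcal Q$,*
$$J(\pi^\star)-J(\pi_Q)\le 2H\max_{\pi\in\Pi_{\mathcal Q}}|\mathbb E_{d_\pi}[\Delta_Q]|.$$

MSBO minimizes $\max_{f\in\mathcal F}\mathbb E_{\mathcal D}[\xi_Q^2-(Q+\xi_Q-f)^2]$ over $Q\in\mathcal Q$, and MABO minimizes $\max_{w\in\mathcal W}|\mathbb E_{\mathcal D}[w\xi_Q]|$. By Corollaries 7 and 9 of the same paper, each is $\varepsilon$-optimal with probability $1-\delta$ from
$$O\big(C\tau^{-2}\ln(M|\mathcal Q|/\delta)\big)\tag{1}$$
samples. For MSBO, this requires $\mathcal{TQ}\subseteq\mathcal F$ and $C_{\rm eff}\le C$. For MABO, it requires a $C$-bounded class with *zero projected error*: each $\pi\in\Pi_{\mathcal Q}$ has some $w\in\mathrm{sp}(\mathcal W)$ with $\mathbb E_\mu[(w_\pi-w)\Delta_Q]=0$ for all $Q\in\mathcal Q$. This holds in particular if $w_\pi\in\mathrm{sp}(\mathcal W)$.

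**Lower Bounds** All our negative results assume $H\ge16$, $C\ge2000$ and $\varepsilon\le1/50$. A family of instances *requires $n_0$ samples* if, for every $n<n_0$, every algorithm fails to be $\varepsilon$-optimal with probability above $1/3$ on some instance of the family. The algorithm knows the classes and $d_0$. It may randomize and may output any policy.

## 3 Related Work

**Lower Bounds for Batch RL** The closest result is due to Xi and Xie [2026]. They prove an $\Omega(H^2\ln(1/\delta)/\varepsilon^2)$ bound under exact completeness, which matches MSBO for fixed $C$ and class size. They set MABO's assumptions aside. We borrow their idea of hiding slowly exiting states among quickly exiting ones. From Foster et al. [2022] we borrow hidden subsets of reachable states, mixed with unreachable states that lead outside the data. Our task is to arrange such hiding while keeping the backups, or the weights, exactly inside the span of a small class.

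**Spans and Convex Hulls** That linear losses extend to convex hulls is also used in off-policy evaluation [Uehara et al., 2020; Jiang and Huang, 2020]. Uehara et al. [2021] give slow and fast upper bounds for minimax estimators under completeness. We know of no earlier lower bound that isolates the cost of the span.

**Testing and Aggregation** The $n^{-1/4}$ rate is familiar from regression over a convex hull [Tsybakov, 2003]. That result does not apply here, since our learner chooses between two functions and need not estimate any backup. We use the second-moment method of sparse signal detection [Baraud, 2002; Ingster et al., 2010], where square-root dependence on dimension is classical.

**Algorithmic Ingredients** We sparsify convex combinations as in Maurey's argument and in margin theory [Schapire et al., 1998]. Amortila et al. [2024] discard small disagreements to keep concentrability from amplifying misspecification, and our thresholding follows that idea. Projection statistics with the diagonal removed appear in instrumental-variable testing [Mikusheva and Sun, 2022]. Ma et al. [2023] show that constrained least squares is suboptimal under covariate shift, which parallels Proposition 5. Theorem 7 uses a total-variance argument [Azar et al., 2013].

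## 4 Bellman Backups in the Span: Lower Bound

Our main result answers (A). It needs only the convex hull of $\mathcal F$, which is contained in the span.

**Theorem 2** (Cost of spanning the backups). *Let $M\ge6$. The instances with $|\mathcal Q|=2$, $|\mathcal F|\le M$, $\mathcal{TQ}\subseteq\mathrm{conv}(\mathcal F)$ and $C_\infty\le C$ require*
$$c\,\frac{CH^4}{\varepsilon^4}\,\ln\Big(1+\frac{\varepsilon^2}{H^2}\sqrt M\Big)$$
*samples. This holds even if $\mu$ is known and fully supported, and the density ratio of every policy at every time step is at most $C$.*

### 4.1 The Two Regimes

For $M\le(H/\varepsilon)^4$, the bound is of order $CH^2\sqrt M/\varepsilon^2$, so the $\ln M$ in (1) becomes $\sqrt M$. For $M\ge(H/\varepsilon)^5$, it is of order $CH^4\ln M/\varepsilon^4$. A helper class of polynomial size is thus enough to square the dependence on both horizon and accuracy.

### 4.2 Tightness of the Original Guarantees

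A special case of the construction shows that (1) is tight jointly in $C$, $H$, $\varepsilon$ and $M$.

**Corollary 3.** *Let $M\ge6$ and $|\mathcal Q|=2$. Suppose the learner receives both helper classes, each of size at most $M$ and each satisfying the conditions of (1). These instances require $c\,CH^2\ln M/\varepsilon^2$ samples.*

### 4.3 Proof Sketch

The wrong candidate's Bellman error is a scaled average of up to $\tau^{-2}$ hidden sign features. It has mean zero and typical size $\tau$. The reachable states are among those where this error has a fixed sign, and the process stays there for about $H$ steps, which produces a gap of order $\varepsilon$. Unreachable states with the same features conceal both the reachable set and its slow dynamics. What remains in the data is a sparse signal of size $\tau$ in noise of constant variance. All full proofs are in Appendix A.

## 5 Bellman Backups in the Span: A Matching Algorithm

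The algorithm tests each candidate and outputs the greedy policy of any that passes. Let
$$M=|\mathcal F|,\qquad \Lambda:=\ln(6|\mathcal Q|/\delta),\qquad L:=\ln(2M)\ln(4n).$$
A subscript $i$ denotes evaluation on the $i$-th sample.

**Thresholded Test** Fix $\rho\in(0,1]$ and $k:=\lceil2\ln(4n)/\rho^2\rceil$. Let $\mathcal F_k$ be the set of averages of $k$ elements of $\mathcal F\cup-\mathcal F$, with repetition allowed. For $f\in\mathcal F_k$, put $g^f:=\mathrm{sign}(f-Q)\,(|f-Q|-\rho)_+$. The candidate $Q$ passes if
$$\max_{f\in\mathcal F_k}\sum_i\Big(g^f_i\,\xi_{Q,i}-\tfrac12(g^f_i)^2\Big)\le\frac\beta2,\qquad\beta:=k\ln(2M)+\Lambda .$$

**Projection Test** Let $\Gamma$ be the orthogonal projection of $\mathbb R^n$ onto the linear span of the evaluation vectors of $\mathcal F\cup\{Q\}$. The candidate $Q$ passes if
$$\sum_{i\ne j}\Gamma_{ij}\,\xi_{Q,i}\,\xi_{Q,j}\le\beta':=c_1\big(\sqrt{(M+1)\Lambda}+\Lambda\big),$$
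where $c_1$ is the Hanson–Wright constant in Appendix A.3.

**Theorem 4** (Sample complexity of testing). *Suppose $\mathcal{TQ}\subseteq\mathrm{sp}(\mathcal F)$ and $C_{\rm eff}\le C$. With probability $1-\delta$, $Q^\star$ passes and every passing candidate has an $\varepsilon$-optimal greedy policy, in either of these cases:*

1. *Only the thresholded test is used, $\rho=\tau/8$, and $n\ge c\,C\tau^{-2}(\tau^{-2}L+\Lambda)$.*
2. *Both tests are used, $\rho^2=\min\{1,\sqrt{L/(M+1)}\}$, and $n\ge c\,C\tau^{-2}\big(\sqrt{M(L+\Lambda)}+L+\Lambda\big)$.*

The better of the two cases matches Theorem 2 up to logarithmic factors for every $M$, and it needs only the smaller coefficient $C_{\rm eff}$.

### 5.1 Comparison with the Squared Loss

**Proposition 5** (MSBO over the span is suboptimal). *Let $M\ge5000$. There are an instance with $|\mathcal Q|=2$, $|\mathcal F|\le M$, $\mathcal{TQ}\subseteq\mathcal F$ and $C_\infty\le C$, and a sample size*
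$$n\ge c\,\frac{CH^2}{\varepsilon^2}\min\Big\{M,\ \frac{CH^2}{\varepsilon^2}\Big\},$$
*at which MSBO with helper class $\mathrm{sp}(\mathcal F)$ or $\mathrm{conv}(\mathcal F)$ fails to be $\varepsilon$-optimal with probability at least $3/4$.*

This answers (B). Up to logarithms, MSBO loses a factor of $\sqrt M$ for small classes and a factor of $C$ for large ones.

### 5.2 Proof Sketch of Theorem 4

Bellman errors well below $\tau$ are harmless under any distribution. The thresholded test ignores them, so it resolves the span at scale $\tau$, whereas a squared loss must resolve it at scale $\tau/\sqrt C$.

The projection statistic fluctuates by only about $\sqrt M$ under $Q^\star$. Removing its diagonal can hide an error concentrated on about $M$ samples. Such an error must be large on those samples, and the thresholded test then detects it.

## 6 Importance Weights in the Span

Corollary 3 uses the weak condition of zero projected error. The next theorem shows that MABO remains nearly optimal when the span contains the true weights.

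**Theorem 6** (Signed combinations). *Let $M\ge(H/\varepsilon)^6$. Consider the instances with $|\mathcal Q|=2$ and a $C$-bounded $\mathcal W$ of size at most $M$, such that each $w_\pi$, $\pi\in\Pi_{\mathcal Q}$, equals an element of $\mathrm{sp}(\mathcal W)$ on the support of $\mu$. If $\mu$ and its support are unknown, these instances require*
$$c\,\frac{CH^2}{\varepsilon^2}\cdot\frac{\ln M}{\ln(H/\varepsilon)}\quad\text{samples.}$$

Without cancellation, a penalized version of MABO does better. Set $\eta:=\varepsilon/72$ and
$$\widehat Q:=\arg\min_{Q\in\mathcal Q}\ \max_{w\in\mathcal W,\ g\in\{\pm1,\pm Q\}}\mathbb E_{\mathcal D}\big[w\,(g\,\xi_Q-\eta\,\xi_Q^2)\big].\tag{2}$$

**Theorem 7** (Nonnegative mixtures). *Suppose $\mathcal W\subset[0,C]^{\mathcal S\times\mathcal A}$, and each $w_\pi$, $\pi\in\Pi_{\mathcal Q}$, equals an element of $\mathrm{conv}(\mathcal W)$ on the support of $\mu$. Then $\pi_{\widehat Q}$ is $\varepsilon$-optimal with probability $1-\delta$ if*
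$$n\ge1152\,\frac{CH}{\varepsilon^2}\ln\frac{8|\mathcal Q|^2|\mathcal W|}{\delta}.$$

In both theorems, each $d_\pi$ is supported within the support of $\mu$.

### 6.1 Horizon Dependence

The two theorems answer (C): cancellation costs a factor of $H$, up to logarithms. The dependence on $H$ in Theorem 7 is already necessary in the usual tabular example with two MDPs [see Xi and Xie, 2026, Section 3.2], where $\mathcal W$ can list the weights of both.

### 6.2 Proof Sketches

For Theorem 6, the decisive states are visited once, with probability of order $\varepsilon$. Their weight is about $\tau$ times the size of the functions in $\mathcal W$. It can therefore be an average of about $\tau^{-2}$ cancelling functions, and the learner has to detect this combination.

For Theorem 7, the test functions $\pm1$ and $\pm Q$ together control the second moment of $\xi_Q$ under $d_\pi$. That moment is $O(1/H)$ for the selected candidate, and the penalty turns this into a smaller statistical error.

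## 7 Further Comparisons and Discussions

### 7.1 Why the Two Spans Differ

The average loss can use $\mathrm{sp}(\mathcal F)$ directly. Take $\mathcal W=\mathcal F\cup\mathcal Q$ in MABO. Then
$$\mathbb E_\mu[\Delta_Q^2]=\mathbb E_\mu[\mathcal TQ\cdot\Delta_Q]-\mathbb E_\mu[Q\,\Delta_Q]\le2\max_{w\in\mathcal W}|\mathbb E_\mu[w\Delta_Q]|.$$
Hoeffding's inequality and Lemma 1 give a sample complexity of $O(C^2\tau^{-4}\ln(M|\mathcal Q|/\delta))$. A weight exposes the Bellman error linearly, while a backup exposes only its square. Theorem 2 shows that this difference is intrinsic. For fixed $C$, $|\mathcal Q|$ and $\delta$, and $M\ge\tau^{-5}$, this simple bound is tight up to a constant.

### 7.2 Limitations

Our hard instances place data on unreachable states, and we do not determine the rates when $\mu$ is the occupancy of a behavior policy. Theorem 6 also uses an unknown support, whereas Xie and Jiang assume full support. Theorem 2 and Corollary 3 need no such change. Logarithmic gaps remain, and the thresholded test is not computationally efficient.

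## 8 Conclusions

The advantage that Xie and Jiang claimed for weight classes holds against all algorithms. Spanning a weight class keeps the $n^{-1/2}$ rate at the cost of one horizon factor in sample complexity. Spanning a class of Bellman backups costs a factor of $\min\{\sqrt M,H^2/\varepsilon^2\}$, and MSBO run over the span pays more than this.

## References

- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
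- Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
- N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.
- C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 2023.
- A. Mikusheva, L. Sun. Inference with many weak instruments. *Review of Economic Studies*, 2022.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.
- A. Tsybakov. Optimal rates of aggregation. COLT, 2003.
- M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.
- M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun, T. Xie. Finite sample analysis of minimax offline reinforcement learning. Preprint, 2021.
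- S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- T. Xie, N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924, 2020.

# Appendix

## A Detailed Proofs

### A.1 Conventions for the Constructions

We describe instances in centered units, with values in $[-1,1]$. The maps $Q\mapsto(1+Q)/2$ and $R\mapsto(1-\gamma+R)/2$ restore the units of Section 2. They commute with backups and convex combinations, and they halve the loss.

There are two actions, 0 and 1, and $\mu$ is uniform over them. They differ only at the start. Rewards are zero except at absorbing states, where "value $u$" means reward $(1-\gamma)u$. Set
$$v:=5\varepsilon\le1/10,\qquad\lambda:=288/C\le0.144 .$$

In A.2 and A.5, an instance is indexed by a sign $\theta$ and a random nuisance parameter. The initial actions 0 and 1 are worth $\theta\gamma^2v$ and $0$, respectively. Since $\gamma^2v/2>2\varepsilon$, an $\varepsilon$-optimal policy takes the better action with probability above $1/2$, which reveals $\theta$. It therefore suffices to show that the data laws for $\theta=\pm1$, averaged over the nuisance parameter, are within total variation distance less than $1/3$.

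We also use that $1+\chi^2\le e^{1/32}$ implies $\mathrm{TV}\le\frac12\sqrt{\chi^2}<0.09$.

### A.2 Proof of Theorem 2 and Corollary 3

Let $\alpha:=4v/H=20\tau$. Fix integers $1\le k\le1/(100\alpha^2)$ and $q\ge1$ with $4kq+2\le M$. Let $U$ be the uniform law on $X:=\{\pm1\}^{k\times q}$.

Draw independent uniform signs $\sigma_i$ and indices $j_i\in[q]$ for $i\in[k]$. Define
$$G(x):=k^{-1/2}\sum_i\sigma_ix_{i,j_i},\qquad h(x):=\alpha G(x),\qquad S_G:=\{x:\tfrac12\le G(x)\le4\}.$$
Then $|h|\le1/10$ everywhere, and $2v/H\le h\le v$ on $S_G$. We have $\mathbb E_UG^2=1$ and $\mathbb E_UG^4\le3$. Symmetry and the Paley–Zygmund and Hoeffding inequalities give
$$U(S_G)\ge3/32-e^{-8}\ge1/12.$$

**States.** A state is a pair consisting of a *location* and a *label* in $[12K]$, where $K=200n^2$. The locations are $\mathsf{start}$, $\mathsf{entry}$, the points of $X$, and four absorbing locations: $u_\pm$ with values $\pm1$, and $z_\pm$ with values $\pm\theta$.

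A uniformly random set of $K$ labels has type *live*, and the others have type *decoy*. Each transition redraws the label uniformly within its type, except that transitions from $\mathsf{start}$ always draw a live label. The law $d_0$ is uniform over the states at $\mathsf{start}$.

**Transitions.** From $\mathsf{start}$, action 0 leads to $\mathsf{entry}$, and action 1 leads to $u_\pm$ with equal probabilities. From $\mathsf{entry}$, a live state moves according to the uniform law $U_G$ on $S_G$. A decoy moves according to $(12U-U_G)/11$, which is nonnegative because $U(S_G)\ge1/12$.

At $x\in X$, write $h=h(x)$, $v_0:=v(1/\gamma-1/5)\in[0,v]$ and $\ell:=1/\gamma-h/v$. Define two laws for the next location:

| | stay at $x$ | $u_\pm$ | $z_\pm$ |
|---|---|---|---|
| $\bar P_x$ | $1/5$ | $1/5\pm\theta h/2$ | $1/5\pm(v_0-h)/2$ |
| $P^{\rm live}_x$, for $x\in S_G$ | $\ell$ | $(1-\ell\pm\theta h)/2$ | $0$ |

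Every entry of $\bar P_x$ is at least $1/10$. The second row is a distribution because, on $S_G$, we have $\ell\ge0$ and
$$1-\ell-h=\frac{h(1-v)}v-\frac1{\gamma H}>0.$$
On $S_G$, live states use $P_x^{\rm live}$ and decoys use the distribution $(12\bar P_x-P_x^{\rm live})/11$. Off $S_G$, both types use $\bar P_x$.

**Function classes.** For $b=\pm1$, define $Q_b$ independently of the label:

| $(\mathsf{start},0)$ | $(\mathsf{start},1)$ | $\mathsf{entry}$ | $x\in X$ | $u_\pm$ | $z_\pm$ |
|---|---|---|---|---|---|
| $\gamma^2bv$ | $0$ | $\gamma bv$ | $bv$ | $\pm1$ | $\pm b$ |

Let $\mathcal Q=\{Q_+,Q_-\}$. Both $\bar P_x$ and $P_x^{\rm live}$ satisfy
$$p(u_+)-p(u_-)=\theta h,\qquad v\,p(\text{stay})+p(z_+)-p(z_-)=v/\gamma-h .$$
The decoy law is an affine combination of them, so it does too. Hence, for either type,
$$(\mathcal TQ_b)(x)=bv+\gamma(\theta-b)h(x).$$
At $\mathsf{start}$, $\mathsf{entry}$ and $u_\pm$, we have $\mathcal TQ_b=Q_b$. At $z_\pm$, we have $\mathcal TQ_b=\pm((1-\gamma)\theta+\gamma b)$. Thus $Q^\star=Q_\theta$.

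For signs $b,\sigma$ and $(i,j)\in[k]\times[q]$, define $f_{b,\sigma,i,j}$ to be

- $bv+2\gamma\alpha\sqrt k\,\sigma x_{ij}$ on $X$,
- $\pm b(2\gamma-1)$ at $z_\pm$,
- $Q_b$ elsewhere.

These functions take values in $[-1,1]$. Let $\mathcal F$ consist of them and $Q_\pm$, so $|\mathcal F|\le4kq+2$. Neither class depends on the hidden parameters, and
$$\mathcal TQ_{-\theta}=\frac1k\sum_if_{-\theta,\,\theta\sigma_i,\,i,\,j_i}\in\mathrm{conv}(\mathcal F).$$

**Coverage.** Let $\mu$ give mass $\lambda$ to each of $\mathsf{start}$, $\mathsf{entry}$ and $X$, uniformly within $X$. It gives mass $1/(200n)$ to each of $z_\pm$ and splits the remainder equally between $u_\pm$, each of which gets at least $\lambda$. Labels are uniform. Thus $\mu$ is fixed and fully supported.

No policy reaches $z_\pm$. At any time, a state located in $X$ has probability at most $1/(|S_G|K)$, while each of its actions has $\mu$-mass $\lambda/(24|X|K)$. The ratio is at most $288/\lambda=C$. At other locations it is at most $24/\lambda$.

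**Removing the labels.** The locations, types, actions and rewards in the data have a joint law that does not depend on the live set. Condition on them. The $2n$ labels are distinct except with probability at most $2n^2/K=0.01$. Given distinctness, and averaged over the live set, they form a uniformly random tuple of distinct labels, by permutation symmetry.

So, at a cost of $0.01$ in total variation, we may replace the labels by an independent such tuple and then discard them. At a further cost of $0.01$, we set the rewards observed at $z_\pm$ to zero.

The remaining samples are i.i.d. Since a sampled state is live with probability $1/12$, the next location has law $U$ from $\mathsf{entry}$ and law $\bar P_x$ from $x$. Call the law of one such sample $\mathbb P_{\theta,G}$. Let $\mathbb P_0$ be the same law with $h\equiv0$. It depends on neither $\theta$ nor $G$.

**Second moment.** For two draws $G,G'$, the first row of the transition table gives
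$$\mathbb E_{\mathbb P_0}\Big[\frac{d\mathbb P_{\theta,G}}{d\mathbb P_0}\frac{d\mathbb P_{\theta,G'}}{d\mathbb P_0}\Big]=1+\lambda\kappa\alpha^2\,\mathbb E_U[GG'],$$
where
$$\kappa=\frac14\Big(10+\frac1{1/5+v_0/2}+\frac1{1/5-v_0/2}\Big)\le6,\qquad\mathbb E_U[GG']=\frac1k\sum_i\sigma_i\sigma_i'\mathbf 1\{j_i=j_i'\}.$$
Put $t:=n\lambda\kappa\alpha^2/k$. Using $1+y\le e^y$ and $\cosh t-1\le(e^t-1)^2/2$, we obtain
$$1+\chi^2\big(\mathbb E_G\mathbb P_{\theta,G}^{\otimes n}\,\big\|\,\mathbb P_0^{\otimes n}\big)\le\Big(1+\frac{\cosh t-1}q\Big)^k\le\exp\Big(\frac k{2q}(e^t-1)^2\Big).$$
If $t\le\frac14\ln(1+\sqrt{q/k})$, then $e^t-1\le\frac14\sqrt{q/k}$ and the right side is at most $e^{1/32}$. The two original data laws are then within $2(0.09+0.02)<1/3$. The family therefore requires
$$c\,C\tau^{-2}\,k\ln\big(1+\sqrt{q/k}\big)\tag{3}$$
samples.

**Choice of parameters.** Let $m:=\lfloor(M-2)/4\rfloor\ge M/9$. Take $k:=\min\{m,\lfloor1/(100\alpha^2)\rfloor\}$ and $q:=\lfloor m/k\rfloor$. If $k=m$, then
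$$k\ln(1+k^{-1/2})\ge\sqrt M/6\ge\tfrac16\tau^{-2}\ln(1+\tau^2\sqrt M).$$
Otherwise $\tau^{-2}/80000\le k\le\tau^{-2}/40000$, and $\sqrt{q/k}\ge\sqrt{m/2}\,/k\ge\tau^2\sqrt M$. In both cases (3) gives Theorem 2. ∎

**Proof of Corollary 3.** Take $k=1$ and $q=m$. Then $\mathcal{TQ}\subseteq\mathcal F$, and (3) is at least $c\,C\tau^{-2}\ln M$.

Let $w_j:=x_{1j}/\lambda$ on $X$ and $w_j:=0$ elsewhere. The class $\{w_j\}_{j\le q}$ is $C$-bounded. The only nonzero Bellman error is $\Delta=\Delta_{Q_{-\theta}}$, and for every $\pi$,
$$|\mathbb E_{d_\pi}[\Delta]|\le2\gamma\alpha=|\mathbb E_\mu[w_{j_1}\Delta]|.$$
So a multiple of $w_{j_1}$ with coefficient in $[-1,1]$ has zero projected error. ∎

### A.3 Proof of Theorem 4

We use the units of Section 2 and condition on the sampled pairs $(s_i,a_i)$. For a given $Q$, write $\Delta$ and $\xi$ for the evaluation vectors, and let $\zeta:=\xi-\Delta$. The coordinates of $\zeta$ are independent and centered, and each lies in an interval of length one. By Hoeffding's lemma and Markov's inequality, any fixed $g\in\mathbb R^n$ satisfies
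$$\Pr\big(\langle g,\zeta\rangle>\tfrac14\|g\|^2+u/2\big)\le e^{-u}.\tag{4}$$

**Thresholded test.** For $Q^\star$, we have $\xi=\zeta$. By (4) with $u=\beta$ and $|\mathcal F_k|\le(2M)^k$, it passes except with probability $e^{-\Lambda}$.

For any $Q$, the backup $\mathcal TQ$ is a convex combination of $\mathcal F\cup-\mathcal F$. The average of $k$ independent draws from this combination misses $\mathcal TQ$ by more than $\rho$ at a given point with probability at most $2e^{-k\rho^2/2}\le1/(2n)$. Hence some $f\in\mathcal F_k$, chosen using only the sampled pairs, is within $\rho$ of $\mathcal TQ$ at all of them.

For $g=g^f$, this implies $g_i\Delta_i\ge g_i^2$ and $|g_i|\ge(|\Delta_i|-2\rho)_+$. By (4) applied to $-g$, the statistic is at least $\frac14\|g\|^2-\Lambda/2$, except with probability $e^{-\Lambda}$. A passing candidate therefore satisfies
$$\sum_i(|\Delta_i|-2\rho)_+^2\le4\beta,\qquad\text{where }\beta\le3L/\rho^2+\Lambda.\tag{5}$$

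**Case 1.** Any fixed function $\psi$ with values in $[0,1]$ satisfies $\mathbb E_\mu e^{-\psi}\le e^{-\mathbb E_\mu\psi/2}$. So, except with probability $e^{-\Lambda}$ over the sampled pairs,
$$n\,\mathbb E_\mu\psi\le2\sum_i\psi_i+2\Lambda.\tag{6}$$
Apply this to $\psi=(|\Delta_Q|-2\rho)_+^2$ for each $Q$. By (5), a passing candidate has $\mathbb E_\mu\psi\le10\beta/n$. Cauchy–Schwarz then gives, for $\pi\in\Pi_{\mathcal Q}$,
$$|\mathbb E_{d_\pi}[\Delta_Q]|\le2\rho+\sqrt{10C\beta/n}.$$
With $\rho=\tau/8$ and the stated $n$, this is at most $\tau/2$. Lemma 1 completes this case.

**Case 2.** Let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero. Then $\|\Gamma^\circ\|_F^2\le M+1$. Also $\|\Gamma^\circ\|_{\rm op}\le1$, since $\Gamma^\circ$ is a difference of two positive semidefinite contractions.

The Hanson–Wright inequality [Rudelson and Vershynin, 2013] gives an absolute constant $c_1$ with the following property. For independent centered $\zeta_i\in[-1,1]$ and any fixed matrix $A$ with zero diagonal, with probability at least $1-2e^{-u}$,
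$$|\zeta^\top A\zeta|\le c_1\big(\|A\|_F\sqrt u+\|A\|_{\rm op}u\big).$$
Taking $u=\Lambda$ yields $|\zeta^\top\Gamma^\circ\zeta|\le\beta'$. In particular, $Q^\star$ passes the projection test.

For any $Q$, we have $\Gamma\Delta=\Delta$. Inequality (4) gives $2\zeta^\top\Gamma^\circ\Delta\ge-\frac12\|\Delta\|^2-\Lambda$, except with probability $e^{-\Lambda}$. Consequently,
$$\xi^\top\Gamma^\circ\xi\ge\tfrac12\|\Delta\|^2-\sum_i\Gamma_{ii}\Delta_i^2-\Lambda-\beta' .$$
Now $0\le\Gamma_{ii}\le1$, $\sum_i\Gamma_{ii}\le M+1$, and $\Delta_i^2\le8\rho^2+2(|\Delta_i|-2\rho)_+^2$. By (5), a candidate passing both tests has
$$\tfrac12\|\Delta\|^2\le2\beta'+\Lambda+8\rho^2(M+1)+8\beta=O\big(\sqrt{M(L+\Lambda)}+L+\Lambda\big).$$
Apply (6) to $\psi=\Delta_Q^2$, and then use $|\mathbb E_{d_\pi}[\Delta_Q]|\le\sqrt{C\,\mathbb E_\mu\psi}$ and Lemma 1.

In either case, the failure probabilities sum to at most $6|\mathcal Q|e^{-\Lambda}=\delta$. ∎

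### A.4 Proof of Proposition 5

Let $t^2:=2000\tau^2/C$, so $t\le1/800$. Let $m$ be the largest power of two that is at most $\min\{(M-2)/2,\,t^{-2}\}$. Then $m\ge2048$. Take $n:=\lfloor m/(25t^2)\rfloor$, which has the claimed order and is at least $2m$.

**Instance.** From the start, actions 0 and 1 lead to absorbing states $o_0$ and $o_1$, with values $0$ and $v$. There are also $m$ unreachable *noise states*. Each moves with equal probabilities to absorbing states $z_\pm$ with values $\pm1$.

The law $\mu$ gives mass $1/(2m)$ to each noise state, $2/C$ to $o_0$, and $1/(200n)$ to each of $z_\pm$. It splits the rest equally between the start and $o_1$. Thus $C_\infty\le C$.

Let $Q'$ equal $Q^\star$, except that $Q'(o_0)=2v$, $Q'(\mathsf{start},0)=2\gamma v$ and $Q'(z_\pm)=0$. Its greedy policy is not $\varepsilon$-optimal. Take $\mathcal Q=\{Q^\star,Q'\}$ and
$$\mathcal F=\{Q^\star,\mathcal TQ'\}\cup\{Q^\star\pm\chi_j:j\le m\},$$
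where the $\chi_j$ are the rows of a Hadamard matrix on the noise states, extended by zero. By Parseval and Cauchy–Schwarz, $Q^\star+\phi\in\mathrm{conv}(\mathcal F)$ whenever $\phi$ is supported on the noise states and $\|\phi\|_\infty\le m^{-1/2}$.

**Objective at $Q'$.** With probability at least $0.99$, no sample starts at $z_\pm$. The objective is then at most $100\tau^2$ times the empirical mass of $o_0$. By Markov's inequality, this product is below $t^2$ with probability at least $0.9$.

**Objective at $Q^\star$.** For a noise state $x$, let $D_x$ be the number of observed transitions to $z_+$ minus the number to $z_-$. Let $\Sigma:=\sum_x|D_x|$ and $\nu:=n/(2m)\ge1$.

We have $\mathbb ED_x^2=\nu$ and $\mathbb ED_x^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|D_x|\ge\sqrt\nu/2$, so $\mathbb E\Sigma\ge\sqrt{nm/8}$. Changing one sample changes $\Sigma$ by at most 2, so $\mathrm{Var}\,\Sigma\le2n$ by Efron–Stein. Chebyshev's inequality gives $\Sigma\ge\sqrt{nm}/4$ with probability at least $0.9$.

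On this event $\gamma\Sigma/n\ge t$. The choice $\phi(x)=t\,\mathrm{sign}(D_x)$ shows that the objective is at least $2\gamma t\Sigma/n-t^2\ge t^2$. So MSBO selects $Q'$ with probability at least $0.79$. ∎

### A.5 Proof of Theorem 6

Let $p:=3v$, and let $k$ be the largest even integer that is at most $(H/p)^2$. Then $k\ge2800$ and $c\tau^{-2}\le k\le\tau^{-2}/225$. Let $q:=\lfloor(M-4)/k\rfloor$. The assumption on $M$ gives $q/(32k)\ge M^{1/3}$.

Let $X$ and $U$ be as in A.2. Draw $\mathbf j\in[q]^k$ uniformly and put $Z(x):=\sum_ix_{i,j_i}$. Define three probability densities with respect to $U$:
$$\phi_0\propto\mathbf 1\{Z=0\},\qquad\phi_1\propto\mathbf 1\{Z>0\},\qquad\phi_2\propto Z_+ .$$
Hölder's inequality gives $\mathbb E_UZ_+\ge\sqrt{k/12}$. Also $1/4\le U(Z>0)\le1/2$. Hence $\mathbb E_U\phi_1^2\le6$ and $\mathbb E_U\phi_2^2\le6$.

**Instance.** The states are $\mathsf{start}$, the points of $X$, and absorbing states $u_\pm$ and $z$, with values $\pm1$ and $\theta$. There are no labels. The transitions are as follows.

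- Action 0 at $\mathsf{start}$ leads to $x\sim\phi_2U$ with probability $p$. Otherwise, and always under action 1, the next state is $u_\pm$ with equal probabilities.
- A state with $Z>0$ moves to $u_\theta$ with probability $2/3$ and to $u_{-\theta}$ with probability $1/3$.
- A state with $Z\le0$ moves to $z$ with probability $2/3$ and to $u_{-\theta}$ with probability $1/3$.

Every $x\in X$ has value $\gamma\theta/3$, so the initial action 0 is worth $\gamma^2\theta v$. Thus $Q^\star$ depends only on $\theta$, and we let $\mathcal Q$ contain its two versions.

The law $\mu$ gives mass $\lambda$ to $\mathsf{start}$, measure $\frac\lambda2(\phi_0+\phi_1)U$ to $X$, and mass $1/(100n)$ to $z$. It splits the rest equally between $u_\pm$. States with $Z<0$ are neither reachable nor sampled.

**Weight class.** The greedy policy that starts with action 1 has weight zero on $X$. The one that starts with action 0 has, for $Z(x)\ge0$,
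$$w_\pi(x,a)=\omega\,\frac{Z(x)}k\,\mathbf 1\{a=0\},\qquad\omega=\frac{4\gamma pk\,U(Z>0)}{H\lambda\,\mathbb E_UZ_+}\le\frac7\lambda .$$
Off $X$, the weight $w_\pi$ is at most $2/\lambda$ and depends only on $(\pi,\theta)$.

Let $\mathcal W$ contain twice each of these four restrictions off $X$, and the $kq$ functions $\frac{14}\lambda x_{ij}\mathbf 1\{a=0\}$ on $X$, all extended by zero. This class does not depend on $(\theta,\mathbf j)$. Its sup norms are at most $14/\lambda$ and its second moments are at most $98/\lambda$, so it is $C$-bounded.

On the support of $\mu$, each $w_\pi$ is a combination with coefficient $1/2$ off $X$ and total coefficient at most $1/2$ on $X$. It therefore lies in $\mathrm{sp}(\mathcal W)$.

**An overlap bound.** Let $\phi$ be a mixture of $\phi_0,\phi_1,\phi_2$, viewed as a symmetric function of the $k$ selected coordinates. Let $\phi^{(r)}$ be its conditional expectation given $r$ of them. We claim
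$$\mathbb E_U[(\phi^{(r)})^2]\le(k+1)^{r/k}.\tag{7}$$
By convexity, it suffices to check the three densities.

For $\phi_1$ and $\phi_2$, expand in the Fourier basis. A nonempty set of coordinates lies in a random $r$-subset with probability at most $r/k$. By symmetry, the left side of (7) is thus at most $1+5r/k\le(k+1)^{r/k}$.

For $\phi_0$, let $b_j:=2^{-j}\binom j{\lfloor j/2\rfloor}$ be the largest point mass of a sum of $j$ signs. The ratio $b_{j-1}/b_j$ equals $(j+1)/j$ for odd $j$ and $1$ for even $j$. Hence
$$\mathbb E_U[(\phi_0^{(r)})^2]\le\max\phi_0^{(r)}\le\frac{b_{k-r}}{b_k}\le\frac{k+1}{k-r+1}\le(k+1)^{r/k}.$$
The last step holds because the logarithm of the fraction is convex in $r$, with equality at $r=0$ and $r=k$.

**Indistinguishability.** Set the rewards observed at $z$ to zero, at a cost of $0.01$ in total variation. Replace every point of $X$ in the data by a blank, and call the result the *skeleton*. Its law does not depend on $(\theta,\mathbf j)$, because a blank is followed by $u_+$, $u_-$ or $z$ with probability $1/3$ each. The number $N$ of blanks has mean at most $2\lambda n$.

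Given the skeleton and $(\theta,\mathbf j)$, the erased points are independent. Each has a density that is a mixture of $\phi_0,\phi_1,\phi_2$, with coefficients that do not depend on $\mathbf j$. For two index vectors agreeing in $r$ places, the cross moment of such a density is the left side of (7).

For independent index vectors, $r\sim\mathrm{Binomial}(k,1/q)$. So the law of the erased points, averaged over $\mathbf j$, satisfies
$$1+\chi^2(\,\cdot\,\|\,U^{\otimes N})\le\mathbb E\,(k+1)^{Nr/k}\le\exp\Big(\frac kq(k+1)^{N/k}\Big).$$
This is at most $e^{1/32}$ when
$$N\le N_0:=\frac{k\ln(q/(32k))}{\ln(k+1)}.$$
If $n\le N_0/(200\lambda)$, then $N\le N_0$ with probability at least $0.99$. The data laws for $\theta=\pm1$ are then within $2(0.09+0.02)<1/3$. Finally, $N_0/\lambda\ge c\,C\tau^{-2}\ln M/\ln(1/\tau)$. ∎

### A.6 Proof of Theorem 7

We use the units of Section 2. Let $\Lambda':=\ln(8|\mathcal Q|^2|\mathcal W|/\delta)$ and $\kappa:=C\Lambda'/(\eta n)$.

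**The objective at $Q^\star$.** Fix $w$ and $g$, and let $Y:=\frac\eta Cwg\,\xi_{Q^\star}$. Then $\mathbb EY=0$ and $|Y|\le1/2$. Because $0\le w\le C$, we also have $Y^2\le\frac{\eta^2}Cw\,\xi_{Q^\star}^2$. The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives
$$\mathbb E\exp\Big(\frac\eta Cw\,(g\xi_{Q^\star}-\eta\xi_{Q^\star}^2)\Big)\le1 .$$
By Markov's inequality and a union bound, the objective (2) at $Q^\star$ is at most $\kappa$ with probability $1-\delta/2$. The same bound then holds at $\widehat Q$. By linearity in $w$, it extends to every $w_\pi$.

**Passing to the population.** Fix $Q$, $\pi\in\Pi_{\mathcal Q}$ and $g$, and let $Y:=\frac\eta Cw_\pi(g\xi_Q-\eta\xi_Q^2)$. Then $|Y|\le1$ and $Y^2\le\frac{2\eta^2}Cw_\pi\xi_Q^2$. Also $\mathbb Ee^{-Y}\le\exp(-\mathbb EY+\mathbb EY^2)$.

Hence, with probability $1-\delta/2$, all these triples satisfy $\mathbb EY-\mathbb EY^2\le\mathbb E_{\mathcal D}Y+\Lambda'/n$. Taking $Q=\widehat Q$ and writing $\xi=\xi_Q$, we get for each $\pi$
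$$B:=\max_{g\in\{\pm1,\pm Q\}}\mathbb E_{d_\pi}[g\xi]\le3\eta\,\mathbb E_{d_\pi}[\xi^2]+2\kappa.\tag{8}$$

**The second moment.** Expectations below are under $d_\pi$, and $V=V_Q$. For any function $\psi$ of the state, the occupancy satisfies
$$\gamma\,\mathbb E\psi(s')=\mathbb E\psi(s)-(1-\gamma)\mathbb E_{d_0}\psi.$$
With $\psi=V$, this gives
$$\mathbb E[V(s)-Q(s,a)]=\mathbb E\xi-\mathbb Er+(1-\gamma)\mathbb E_{d_0}V\le B+1/H .$$
Since $0\le r\le1-\gamma$, convexity gives $(r+\gamma V(s'))^2\le1/H+\gamma V(s')^2$. Now use the identity $\xi^2=(r+\gamma V(s'))^2-Q^2-2Q\xi$ and take $\psi=V^2$. As $V^2-Q^2\le2(V-Q)$,
$$\mathbb E\xi^2\le\frac1H+\mathbb E[V(s)^2-Q(s,a)^2]+2B\le\frac3H+4B .$$
Substituting in (8) and using $12\eta\le1/2$ yields $B\le18\eta/H+4\kappa$. By Lemma 1, the loss is at most
$$36\eta+8H\kappa=\frac\varepsilon2+\frac{576\,CH\Lambda'}{\varepsilon n}\le\varepsilon .\qquad∎$$
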